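# A Sharp Causal Uncertainty Principle: Manifold Pinching and the Information Limits of Counterfactual Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative counterfactual carries a factual individual to an interventional distribution, and it is useful to the extent that the outcome remembers the individual. Wu, Xie and Li (2026) proposed a Causal Uncertainty Principle, according to which the conditional entropy of the outcome grows at least logarithmically in the intervention distance $D$. That inequality fails for large $D$, and in flat space the entropy does not depend on $D$ at all.

We prove a **Sharp Causal Uncertainty Principle** on simply connected manifolds of bounded geometry and curvature at most $-\kappa^2<0$. The entropy bound grows *linearly* in $D$, at rate $(n-1)\kappa/2$, up to an explicit **Information Horizon**. Beyond the horizon, only one coordinate's worth of information survives. The principle applies to every sampler: each further nat of identity costs one nat of control energy. The mechanism is **Manifold Pinching**, the passage of long geodesics through an exponentially thin neck. A matching converse determines the whole energy–identity frontier on hyperbolic space up to an additive constant, uniformly in the distance, the noise level and the sizes of the marginals.

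## 1. Introduction

Diffusion-based causal models generate counterfactuals by transport. A factual point $X_0\sim\mu_0$ follows a controlled diffusion of noise level $\varepsilon$ on an $n$-dimensional latent manifold. It arrives at $X_1\sim\mu_1$, where $\mu_1$ is concentrated near an intervention target. The Schrödinger bridge is the process that does this with least control energy.

Wu, Xie and Li (2026) asked how much of the individual is lost when the target lies at a large distance $D$. Their main theorem (in their Section 7) asserts that

$$
\mathcal H\big(\mathbb P_{1|0}(\cdot\mid x)\big)\ \ge\ \frac n2\log(cD), \tag{1}
$$

with $c>0$ independent of $D$. The argument is that deterministic transport tears, so that noise of order $D$ must be injected. Its central step is a scaling heuristic, and Section 5 shows that (1) is false as stated. The question behind it remains: *how much of an individual can survive an intervention of size $D$?*

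We answer this question in negative curvature. Suppose that $\mu_0$ and $\mu_1$ have sizes $\Delta$ and $\sigma$, and that a sampler spends energy $\mathcal E$ above the minimum. We prove that

$$
I(X_0;X_1)\ \le\ \mathcal E+\frac12\log\Big(1+\frac{\Delta\sigma}{\varepsilon}\Big)+\frac{n-1}{2}\log\Big(1+\frac{\Delta\sigma}{\varepsilon}\,\frac{\kappa D}{\sinh \kappa D}\Big)+C, \tag{2}
$$

and that this is attained on hyperbolic space up to the constant.

**The Premise: Identity as Information.** We measure preserved identity by the mutual information $I(X_0;X_1)$. It equals $\mathcal H(\mu_1)$ minus the average of the left side of (1). Thus (2) is a lower bound on the same conditional entropy.

### 1.1 Summary of Contributions

1. **The Entropy Ceiling.** No sampler satisfies (1) for large $D$, and no loss with distance occurs in flat space (Proposition 5). A correct principle must therefore saturate, and it must use curvature.
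2. **Manifold Pinching.** Endpoint pairs can be sorted into few cells, inside which destinations can be exchanged at cost $O(\varepsilon)$ (Lemma 6).
3. **The Sharp Causal Uncertainty Principle.** We prove (2) in variable curvature, for all samplers and with no regularity assumption on $\mu_0$ (Theorem 8). For the Schrödinger bridge, the entropy bound also holds individual by individual, outside an exponentially small set.
4. **The Pareto Frontier.** Inequality (2) is attained up to a constant at every energy level. This holds at all distances on hyperbolic space, and beyond the horizon on every manifold in our class (Theorem 11).

## 2. Related Work

**Geometric Limits of Counterfactuals.** The question, the heat-kernel model of an intervention, the use of conditional entropy and the idea of a critical distance come from Wu, Xie and Li (2026). We use none of their theorems.

**Small-Noise Entropic Transport.** For fixed marginals and cost, the gap between entropic and classical transport has leading term $\frac n2\varepsilon\log(1/\varepsilon)$ under broad hypotheses (Pal, 2019; Conforti and Tamanini, 2021; Carlier, Pegon and Tamanini, 2023; Eckstein and Nutz, 2024). Nenna and Pegon (2023) allow degenerate costs. The closest rigorous result is due to Malamut and Sylvestre (2023). For infinitesimally twisted costs and compactly supported marginals of finite entropy, they obtain $I=\frac n2\log(1/\varepsilon)+O(1)$. These remainders depend on the marginals and the cost, so the effect of $D$ is hidden in them.

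**Information Bounds and Bridges on Manifolds.** Liu (2026) gives two-sided bounds for the Euclidean inner-product cost through a rate–distortion integral. Wang and Li (arXiv:2612.44170) prove entropy formulas for the one-time marginals of bridges on closed manifolds. Our subject is the joint law of two distant endpoints.

**Borrowed Tools and New Results.** Resampling inside cells is a form of the block approximation of Carlier, Duval, Peyré and Schmitzer (2017). The diagonal coordinate in Lemma 6 and Proposition 10 is Minty's (1962), as used in transport by McCann, Pass and Warren (2012). The dual approach to lower bounds follows Carlier, Pegon and Tamanini, and the separation of entropy from cost is in the spirit of Malamut and Sylvestre. We also use the Elworthy–Truman formula and the integral maximum principle (Grigor'yan, 1994). To our knowledge, the following are new:

- (i) the cell construction at the neck;
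- (ii) matching bounds that are uniform in $(D,\varepsilon,\Delta,\sigma)$;
- (iii) the resulting drop of the coefficient of $\log(1/\varepsilon)$ from $n/2$ to $1/2$.

## 3. Mathematical Preliminaries

### 3.1 Geometry of the Latent Manifold

**Assumption 1 (Negative Curvature and Bounded Geometry).** The manifold $(\mathcal M,g)$ is complete and simply connected, of dimension $n\ge2$, with sectional curvature in $[-b^2,-\kappa^2]$ for some $0<\kappa\le b$. Each covariant derivative of the curvature tensor is bounded.

Examples include hyperbolic space (where $b=\kappa$), the other rank-one symmetric spaces of noncompact type, and the universal cover of any closed negatively curved manifold. Assumption 1 is in force unless we say otherwise. Constants $C$ and $O(1)$ terms depend only on $\mathcal M$ and may change from line to line.

Balls $B(p,R)$ are closed. We write $\Theta(x,y)$ for the Jacobian of $\exp_x$ at $\exp_x^{-1}y$. We use four standard comparison facts (see Petersen, 2016).

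**(G1)** The distance between two constant-speed geodesics is convex in time. If $d(q,q')\le d(p,q)/2$, the angle at $p$ between $q$ and $q'$ is at most $\pi/6$.

**(G2)** With $d=d(x,y)$, we have $1\le\Theta\le(\sinh(bd)/bd)^{n-1}$. Hence $\omega_nR^n\le\operatorname{vol}B(p,R)\le\omega_nR^ne^{CR}$. For $h\le1$, an $h$-separated subset of $B(p,R)$ therefore has at most $(1+2R/h)^ne^{C(1+R)}$ points.

**(G3)** If $d(z,q)\le1$, then Hessian comparison gives
$$
d(p,q)^2\le d(p,z)^2-2\langle\exp_z^{-1}p,\exp_z^{-1}q\rangle+C(1+d(p,z))\,d(z,q)^2 .
$$

**(G4)** A normal Jacobi field along a unit-speed geodesic satisfies $|J|''\ge\kappa^2|J|$ where it is nonzero. Hence, for $0\le a\le L$,
$$
|J(a)|\le\frac{|J(0)|\sinh\kappa(L-a)+|J(L)|\sinh\kappa a}{\sinh\kappa L}.
$$

### 3.2 Factual and Interventional Measures

Fix a factual center $o$, a target $x^*$, and scales $\Delta,\sigma,\varepsilon\in(0,1]$. The bound $1$ can be replaced by any fixed number by rescaling the metric. Put
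$$
D=d(o,x^*),\qquad s=\frac{\Delta\sigma}{\varepsilon},\qquad \theta_a=\frac{aD}{\sinh aD}\in[e^{-aD},1],
$$
$$
\Psi_a(s)=\frac12\log(1+s)+\frac{n-1}2\log(1+s\theta_a).
$$

The marginals $\mu_0,\mu_1$ always have finite second moments. We also assume that $\mu_1=\rho_1\operatorname{vol}$ has finite entropy $\mathcal H(\mu_1)=-\int\log\rho_1\,d\mu_1$. The *spread* of the marginals is
$$
\mathfrak m=1+\frac1\Delta\int d(o,x)\,d\mu_0(x)+\frac1\sigma\int d(x^*,y)\,d\mu_1(y).
$$
Let $p_t$ be the kernel of $e^{t\Delta_g}$.

**Definition 2 (Standard Intervention).** The pair $(\mu_0,\mu_1)$ is *standard* if $\mu_0$ is supported in $B(o,\Delta)$ and $\rho_1=p_{\sigma^2/2}(x^*,\cdot)$. It is *$\Lambda$-regular* if, in addition, $\mu_0$ has a density $\rho_0\le\Lambda\Delta^{-n}$.

This is the mollified intervention of Wu, Xie and Li. Their distance from the support to $x^*$ differs from our $D$ by at most $\Delta$.

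### 3.3 Samplers and Schrödinger Bridges

Let $\mathbb Q$ be the law on $C([0,1],\mathcal M)$ of the diffusion with generator $\varepsilon\Delta_g$ started from $\mu_0$. A *sampler* is any path law $\mathbb P$ with endpoint marginals $\mu_0$ and $\mu_1$. Its control energy is $\mathrm{KL}(\mathbb P\|\mathbb Q)$, and its *excess energy* is
$$
\mathcal E(\mathbb P)=\mathrm{KL}(\mathbb P\|\mathbb Q)-\min_{\mathbb P'\text{ sampler}}\mathrm{KL}(\mathbb P'\|\mathbb Q).
$$

Among samplers with endpoint coupling $\gamma$, the energy is least when the endpoints are joined by the bridges of $\mathbb Q$. It then equals $\mathrm{KL}(\gamma\|\mathbb Q_{01})$, and we write $\mathcal E(\gamma)$ for the excess of this sampler. The product coupling has finite energy, by (5) below. So there is a unique minimizer $\mathbb P^*$, the Schrödinger bridge (Léonard, 2014). We denote its endpoint coupling by $\pi$.

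For a sampler $\mathbb P$ with endpoint coupling $\gamma$, set
$$
I(\mathbb P)=I(\gamma)=\mathrm{KL}(\gamma\|\mu_0\otimes\mu_1)=\mathcal H(\mu_1)-\int\mathcal H\big(\mathbb P_{1|0}(\cdot\mid x)\big)\,d\mu_0(x). \tag{3}
$$

## 4. From Diffusions to Quadratic Cost: The Elworthy–Truman Connection

We need to compare the heat kernel with a Gaussian, with an error that does not grow with distance.

**Lemma 3 (Global Heat Kernel Estimate).** We have $|\nabla_y\log\Theta(x,y)|\le C$. For all $x,y$ and $0<t\le2$,
$$
-\log p_t(x,y)=\frac{d(x,y)^2}{4t}+\frac n2\log(4\pi t)+\frac12\log\Theta(x,y)+O(1).
$$

The proof is in Appendix A. For a standard intervention, write $r=d(x^*,\cdot)$. Lemma 3 and (G2), summed over shells of width $\sigma$, give
$$
\rho_1\le C\sigma^{-n}e^{-r^2/2\sigma^2},\qquad \int e^{r^2/4\sigma^2}d\mu_1\le C,\qquad \mathfrak m\le C,\qquad \mathcal H(\mu_1)=n\log\sigma+O(1). \tag{4}
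$$

For $\tau>0$, define the suboptimality of a coupling and the *entropic gap* by
$$
S_\tau(\gamma)=\frac1{4\tau}\Big(\int d^2\,d\gamma-\mathcal W_2^2(\mu_0,\mu_1)\Big)\ge0,\qquad G_\tau=\inf_\gamma\{S_\tau(\gamma)+I(\gamma)\}.
$$

**Lemma 4 (Energy–Information Balance).** The excess $\mathcal E(\gamma)$ is finite exactly when $I(\gamma)$ is. In that case
$$
\big|\mathcal E(\gamma)-\big(S_\varepsilon(\gamma)+I(\gamma)-G_\varepsilon\big)\big|\le C\mathfrak m .
$$

*Proof.* Let $f=-\log p_\varepsilon-d^2/4\varepsilon$. By Lemma 3, $|f(x,y)-f(x,y')|\le C(1+d(y,y'))$. Since $f$ is symmetric,
$$
|f(x,y)-f(o,x^*)|\le C\big(1+d(o,x)+d(x^*,y)\big).
$$
In particular, $\log p_\varepsilon$ is integrable under every coupling, and
$$
\mathrm{KL}(\gamma\|\mathbb Q_{01})=I(\gamma)-\mathcal H(\mu_1)-\int\log p_\varepsilon\,d\gamma. \tag{5}
$$
Up to an error of at most $C\mathfrak m$, the right side is $S_\varepsilon(\gamma)+I(\gamma)$ plus a number independent of $\gamma$. Subtract the infimum over $\gamma$. ∎

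## 5. The Entropy Ceiling and the Information Horizon

Two elementary observations limit the form that an uncertainty principle can take.

**Proposition 5 (Failure of the Logarithmic Law).** Consider a standard intervention.

(a) On $\mathbb R^n$, or under Assumption 1, every sampler has mean conditional entropy at most $n\log\sigma+C$. Hence, for any $c>0$, inequality (1) fails on a set of positive $\mu_0$-measure once $D$ is large, whatever the drift and the noise level.

(b) On $\mathbb R^n$, take the reference process $dX=-\lambda X\,dt+\sqrt{2\varepsilon}\,dW$ with $\lambda\ge0$. Then the conditional entropies of the Schrödinger bridge do not depend on $x^*$.

*Proof.* Part (a) follows from (3), from $I\ge0$, and from $\mathcal H(\mu_1)=n\log\sigma+O(1)$.

For (b), the logarithm of the transition density has the form $f_0(x)+f_1(y)+c'\langle x,y\rangle$. Translating the second coordinate by $v$ is a bijection between the old and the new couplings, and it preserves $I$. It changes $\int\langle x,y\rangle\,d\gamma$ by $\langle\int x\,d\mu_0,v\rangle$, which does not depend on $\gamma$. So the optimal coupling, and each of its conditional laws, is translated by $v$. ∎

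Nor does optimal transport need noise to keep its trajectories from crossing. On $\mathbb R^n$ the optimal map $T$ is monotone, so $\Phi_t=(1-t)\,\mathrm{id}+tT$ satisfies $|\Phi_t(x)-\Phi_t(x')|\ge(1-t)|x-x'|$ (McCann, 1997). On manifolds, too, distinct optimal trajectories do not meet at intermediate times (Villani, 2009, Chapter 8).

Any growth in $D$ must therefore stop. For $s\ge1$, we define the **Information Horizon** $D_*$ by
$$
\frac{\sinh\kappa D_*}{\kappa D_*}=s .
$$
As $s\to\infty$, we have $\kappa D_*=\log s+\log\log s+O(1)$.

## 6. Manifold Pinching: The Geometry of Long Transport

Geodesics from a neighborhood of $o$ to a neighborhood of $x^*$ pass through a thin neck. We route each one through a nearby point of a finite net. Among the geodesics that share a net point, the transport problem is then essentially one-dimensional.

**Lemma 6 (Exchange Cells).** For each integer $k\ge1$, the set $B(o,k\Delta)\times B(x^*,k\sigma)$ has a partition into at most $e^{\Psi_\kappa(s)+Ck}$ Borel cells such that any two pairs $(x,y),(x',y')$ in one cell satisfy
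$$
d(x,y')^2+d(x',y)^2\le d(x,y)^2+d(x',y')^2+C\varepsilon. \tag{6}
$$
The constant $C$ does not depend on $k$.

*Proof.* An *$h$-net* of a set is a maximal $h$-separated subset. We order each net, and assign a point to the first net point within distance $h$ of it.

**Step 1: Short distances.** Suppose that $D\le6k$, so that $d(x,y)\le8k$. Put $t=\Delta/(\Delta+\sigma)$. Let $z$ be the point a fraction $t$ of the way from $x$ to $y$, and let $z_0$ be the corresponding point for $(o,x^*)$. By (G1),
$$
d(z,z_0)\le(1-t)k\Delta+tk\sigma=\frac{2k\Delta\sigma}{\Delta+\sigma}=:R\le k .
$$
Take an $h$-net of $B(z_0,R)$ with $h^2=\varepsilon t(1-t)/k$. Label $(x,y)$ by the net point $q$ assigned to $z$.

Since $R^2/h^2=4k^3s$, there are at most $e^{Ck}(1+s)^{n/2}$ labels, by (G2). This is at most $e^{\Psi_\kappa(s)+Ck}$, because $\theta_\kappa\ge e^{-6\kappa k}$.

Apply (G3) with $p=x$ and with $p=y$. The linear terms cancel in the following combination:
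$$
\frac{d(x,q)^2}{t}+\frac{d(q,y)^2}{1-t}\le d(x,y)^2+\frac{Ckh^2}{t(1-t)}=d(x,y)^2+C\varepsilon .
$$
We also have $d(x,y')^2\le d(x,q)^2/t+d(q,y')^2/(1-t)$, and likewise for $(x',y)$. Adding these gives (6).

**Step 2: Locating the neck.** From now on $D>6k$. The statement is symmetric in the two balls, so assume $\sigma\le\Delta$. Define $\ell\in(0,D/2]$ and $w>0$ by
$$
\Delta\sinh\kappa\ell=\sigma\sinh\kappa(D-\ell)=w\sinh\kappa D .
$$
Then $\sinh\kappa\ell\ge\sigma\sinh(\kappa D/2)\ge\sinh(\kappa\sigma D/2)$, so $\ell\ge3k\sigma$.

Let $\Sigma$ be the sphere of radius $\ell$ about $x^*$. The point $y$ lies inside $\Sigma$, and $x$ lies outside it. By convexity, the segment from $y$ to $x$ meets $\Sigma$ in exactly one point $z=z(x,y)$. By (G1), it makes an angle of at most $\pi/6$ with the normal there. In particular, $z$ depends smoothly on $(x,y)$. Put $z_0=z(o,x^*)$.

Move the endpoints from $(o,x^*)$ to $(x,y)$ along geodesics in unit time. Their speeds are at most $k\Delta$ and $k\sigma$. At each stage, let $L$ be the length of the segment, and let $a$ be the distance from its inner endpoint to the crossing point. Then
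$$
a\le\ell+k\sigma,\qquad L-a\le D-\ell+3k,\qquad L\ge D-2k .
$$
For $0\le v\le u$ we have $\sinh(u+v)\le2e^v\sinh u$. Therefore
$$
\sinh\kappa a\le2e^{\kappa k}\sinh\kappa\ell,\qquad \sinh\kappa(L-a)\le2e^{3\kappa k}\sinh\kappa(D-\ell),\qquad \sinh\kappa D\le2e^{2\kappa k}\sinh\kappa L .
$$
By (G4), the normal part $J$ of the variation field satisfies $|J(a)|\le8ke^{5\kappa k}w$. It also satisfies $|J(a)|\le k$, since $\sinh\kappa a+\sinh\kappa(L-a)\le\sinh\kappa L$.

The velocity of the crossing point is tangent to $\Sigma$, and its component normal to the segment is $J(a)$. By the angle bound, its length is at most $2|J(a)|$. Integrating,
$$
d(z,z_0)\le R:=\min\{2k,\ 16ke^{5\kappa k}w\}.
$$

**Step 3: Counting passages through the neck.** Let $\mathcal N$ be an $h$-net of $\Sigma\cap B(z_0,R)$, where now
$$
h^2=\frac{\varepsilon\tanh\kappa\ell}{\kappa D}\le1 .
$$
Multiplying the two expressions for $w$ gives
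$$
w^2=\frac{\Delta\sigma}{\sinh\kappa D}\cdot\frac1{\coth\kappa\ell+\coth\kappa(D-\ell)}\le\frac{\Delta\sigma\tanh\kappa\ell}{\sinh\kappa D}=s\theta_\kappa h^2 .
$$

Push each point of $\mathcal N$ outward along its ray from $x^*$ by the distances $0,h,\dots,\lfloor R/h\rfloor h$. The resulting points lie in $B(z_0,2R)$. They are $h$-separated, because distinct rays diverge and distinct layers differ in radius by at least $h$. By (G2),
$$
|\mathcal N|\,(\lfloor R/h\rfloor+1)\le(1+4R/h)^ne^{Ck}.
$$
It follows that
$$
|\mathcal N|\le e^{Ck}(1+R/h)^{n-1}\le e^{Ck}(1+s\theta_\kappa)^{(n-1)/2}. \tag{7}
$$

**Step 4: The cost of the detour.** Let $q\in\mathcal N$ be assigned to $z$, and put $\alpha=d(x,q)$ and $\beta=d(q,y)$. For $p\ne z$, combine (G3) with $u\le(u^2+v^2)/2v$ to get
$$
d(p,q)\le d(p,z)-\Big\langle\frac{\exp_z^{-1}p}{d(p,z)},\exp_z^{-1}q\Big\rangle+C\Big(1+\frac1{d(p,z)}\Big)h^2 .
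$$
Add the cases $p=x$ and $p=y$. The linear terms cancel. Also $d(x,z)\ge2$ and $d(y,z)\ge\ell/2$, so
$$
\alpha+\beta\le d(x,y)+C(1+1/\ell)h^2\le d(x,y)+C\varepsilon/D .
$$
Since $d(x,y)\le2D$, we obtain
$$
(\alpha+\beta)^2\le d(x,y)^2+C\varepsilon. \tag{8}
$$

**Step 5: The radial coordinate.** Label $(x,y)$ by $q$ together with the integer
$$
j=\big\lfloor\sqrt s\,(\alpha/\Delta-\beta/\sigma)\big\rfloor .
$$
For fixed $q$, each of $\alpha/\Delta$ and $\beta/\sigma$ ranges over an interval of length at most $2k$. So $j$ takes at most $4k\sqrt s+2$ values. With (7), there are at most $e^{\Psi_\kappa(s)+Ck}$ labels.

For two pairs with the same label,
$$
\begin{aligned}
d(x,y')^2+d(x',y)^2&\le(\alpha+\beta')^2+(\alpha'+\beta)^2\\
&=(\alpha+\beta)^2+(\alpha'+\beta')^2-2(\alpha-\alpha')(\beta-\beta').
\end{aligned}
$$
The last term satisfies
$$
-2(\alpha-\alpha')(\beta-\beta')\le\frac{\Delta\sigma}2\Big(\frac{\alpha-\alpha'}\Delta-\frac{\beta-\beta'}\sigma\Big)^2\le\frac{\Delta\sigma}{2s}=\frac\varepsilon2 .
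$$
Together with (8), this proves (6). ∎

**Proposition 7 (Upper Bound on the Entropic Gap).** We have $G_\varepsilon\le\Psi_\kappa(s)+C\mathfrak m$.

*Proof.* Let $(X,Y)$ be optimal for $\mathcal W_2$, and put
$$
K=1+\big\lfloor d(o,X)/\Delta+d(x^*,Y)/\sigma\big\rfloor .
$$
Then $\mathbb EK\le\mathfrak m$. Let $W$ record $K$ and the cell of the $K$-th partition that contains $(X,Y)$. Comparison with the law $2^{-k}$ bounds the Shannon entropy of $K$ by $\mathbb EK\log2$. Hence $H(W)\le\Psi_\kappa(s)+C\mathfrak m$.

Let $(X',Y')$ be a conditionally independent copy of $(X,Y)$ given $W$, and let $\gamma$ be the law of $(X,Y')$. This is a coupling of $\mu_0$ and $\mu_1$, and data processing gives $I(\gamma)\le H(W)$. By symmetry and (6),
$$
\int d^2\,d\gamma=\tfrac12\,\mathbb E\big[d(X,Y')^2+d(X',Y)^2\big]\le\mathcal W_2^2+C\varepsilon .
$$
So $S_\varepsilon(\gamma)\le C$. ∎

This section uses no bounds on derivatives of the curvature. Thus the entropic coupling for the cost $d^2/4\varepsilon$ satisfies $I\le\Psi_\kappa(s)+C\mathfrak m$ under curvature pinching alone.

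## 7. The Sharp Causal Uncertainty Principle

Pinching bounds the entropic gap, and the gap in turn bounds the identity retained by every sampler.

**Theorem 8 (Sharp Causal Uncertainty Principle).** Under Assumption 1 there is a constant $C=C(\mathcal M)$ such that the following hold for all $o,x^*\in\mathcal M$ and all $\Delta,\sigma,\varepsilon\in(0,1]$.

(i) Every sampler between marginals as in Section 3.2 satisfies
$$
I(\mathbb P)\le\mathcal E(\mathbb P)+\Psi_\kappa(s)+C\mathfrak m .
$$

(ii) For a standard intervention with $\varepsilon\le\Delta\sigma$, put
$$
h_*=\frac n2\log\frac{\varepsilon\sigma}{\Delta}+\frac{n-1}2\log\min\Big\{\frac{\sinh\kappa D}{\kappa D},\ \frac{\Delta\sigma}\varepsilon\Big\}.
$$
Then every sampler satisfies
$$
\int\mathcal H\big(\mathbb P_{1|0}(\cdot\mid x)\big)\,d\mu_0(x)\ \ge\ h_*-\mathcal E(\mathbb P)-C .
$$

(iii) In the setting of (ii), the Schrödinger bridge satisfies, for all $u\ge0$,
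$$
\mu_0\big\{x:\ \mathcal H\big(\mathbb P^*_{1|0}(\cdot\mid x)\big)<h_*-u\big\}\le e^{1-u/C}.
$$

*Proof.* **Step 1: The information bound.** We may assume $\mathcal E(\mathbb P)<\infty$. Let $\gamma$ be the endpoint coupling. Since $S_\varepsilon\ge0$, Lemma 4 gives
$$
\mathcal E(\mathbb P)\ge\mathcal E(\gamma)\ge I(\gamma)-G_\varepsilon-C\mathfrak m .
$$
Proposition 7 now gives (i).

**Step 2: The entropy bound.** For $s\ge1$ we have $n\log\sigma-\Psi_\kappa(s)=h_*+O(1)$. So (ii) follows from (i), (3) and (4).

**Step 3: From the population to individuals.** Let $A$ be the set in (iii), and suppose that $\delta=\mu_0(A)>0$. Let $\pi^A$ be $\pi$ conditioned on $x\in A$, with marginals $\mu_0^A$ and $\mu_1^A\le\mu_1/\delta$.

The coupling $\pi^A$ is optimal for its own marginals. Indeed, the energy of $\pi$ is $\int\mathrm{KL}(\pi_x\|p_\varepsilon(x,\cdot))\,d\mu_0(x)$. A cheaper kernel on $A$ with the same output law $\mu_1^A$ could be substituted into $\pi$, and would lower its energy.

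By (4) and Jensen's inequality,
$$
\mathcal H(\mu_1^A)\ge n\log\sigma-\log\frac C\delta,\qquad \int\frac r\sigma\,d\mu_1^A\le\log\int e^{r/\sigma}d\mu_1^A\le\log\frac C\delta .
$$
Apply (i) and (3) to $\pi^A$, whose excess energy is zero. We get
$$
h_*-u\ \ge\int\mathcal H(\pi_x)\,d\mu_0^A(x)\ \ge\ h_*-C\big(1+\log(1/\delta)\big).
$$
This rearranges to (iii). ∎

Before the horizon, $h_*$ contains the term $\frac{n-1}2\log\frac{\sinh\kappa D}{\kappa D}$, which is asymptotic to $\frac{n-1}2\kappa D$. This linear growth replaces the logarithm in (1). It occurs at a fixed noise level.

**Remark 9 (Large Noise on Hyperbolic Space).** In curvature $-1$, Davies and Mandouvalos (1988) show that, uniformly in $t>0$ and $d\ge0$,
$$
p_t\asymp t^{-n/2}e^{-(n-1)^2t/4-d^2/4t-(n-1)d/2}(1+d)(1+d+t)^{(n-3)/2}.
$$
This gives the estimate on $f$ in the proof of Lemma 4 for every $\varepsilon>0$. For $\varepsilon\ge1$ we also have $G_\varepsilon\le G_1\le C\mathfrak m$. So on hyperbolic space Theorem 8(i) holds for all $\varepsilon>0$, including the regime $\varepsilon\asymp D$ considered by Wu, Xie and Li.

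## 8. Tightness: The Energy–Identity Pareto Frontier

In this section the intervention is $\Lambda$-regular, and constants may also depend on $\Lambda$.

**Proposition 10 (Lower Bound on the Entropic Gap).** For $0<\tau\le2$, we have $G_\tau\ge\Psi_b(\Delta\sigma/\tau)-C$.

*Proof.* In this proof, write $s=\Delta\sigma/\tau$.

**Step 1: Duality.** Take bounded Lipschitz functions $\phi,\psi$ with $F(x,y):=\frac12d(x,y)^2-\phi(x)-\psi(y)\ge0$. Put
$$
Z=\iint e^{-F/2\tau}\,d\mu_0\,d\mu_1\le1 .
$$
The Gibbs variational inequality gives $I(\gamma)+\frac1{2\tau}\int F\,d\gamma\ge-\log Z$ for every coupling $\gamma$. By Kantorovich duality, the infimum of $\frac1{2\tau}\int F\,d\gamma$ over $\phi,\psi$ is $S_\tau(\gamma)$.

It therefore suffices to prove $Z\le Ce^{-\Psi_b(s)}$. This is trivial for $s\le1$. It remains to show that
$$
Z\le Cs^{-n/2}\theta_b^{-(n-1)/2}\quad\text{if }s\theta_b\ge1,\qquad\qquad Z\le Cs^{-1/2}\quad\text{if }1\le s\le1/\theta_b. \tag{9}
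$$

**Step 2: All $n$ coordinates.** Let $v_t(y)=\inf_x\{d(x,y)^2/2t-\phi(x)\}$, with $v_0=-\phi$. This Hopf–Lax function is bounded and Lipschitz on $[0,1]\times\mathcal M$. It satisfies $\partial_tv+\frac12|\nabla v|^2=0$ almost everywhere, and $v_1\ge\psi$.

Put $u_t=e^{t\tau\Delta_g}(e^{\phi/2\tau}\rho_0)$. Integration by parts gives the integral maximum principle
$$
\frac d{dt}\int u_t^2e^{v_t/\tau}=-2\tau\int\Big|\nabla u_t+\frac{u_t\nabla v_t}{2\tau}\Big|^2e^{v_t/\tau}\le0 .
$$
Hence $\|e^{\psi/2\tau}u_1\|_2\le\|\rho_0\|_2\le C\Delta^{-n/2}$.

For $x\in B(o,\Delta)$ we have $d(x,y)\le D+1+r(y)$. The function $a\mapsto\log(\sinh a/a)$ is increasing and $1$-Lipschitz. So Lemma 3 and (G2) give
$$
e^{-d(x,y)^2/4\tau}\le C\tau^{n/2}\theta_b^{-(n-1)/2}e^{Cr(y)}p_\tau(x,y).
$$
By Cauchy–Schwarz,
$$
Z\le C\tau^{n/2}\theta_b^{-(n-1)/2}\,\|e^{Cr}\rho_1\|_2\,\|e^{\psi/2\tau}u_1\|_2 .
$$
By (4), $\|e^{Cr}\rho_1\|_2\le C\sigma^{-n/2}$. This proves the first bound in (9).

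**Step 3: One pair of rays.** Suppose that $1\le s\le1/\theta_b$, so that $s\le e^{bD}$. If $D\le4$, then $s\le C$ and the bound $Z\le1$ suffices. So let $D>4$, and fix $0<R\le D/4$.

Take a ray from $x^*$ that meets $B(o,\Delta)$ in a segment $T_0$. Take a ray from $o$ that meets $B(x^*,R)$ in a segment $T_1$. Let $e_0,e_1$ be their unit tangents at $x\in T_0$ and $y\in T_1$. By (G1), these make angles $\zeta_0,\zeta_1\le\pi/6$ with the outward directions of the segment $[x,y]$.

The differential of $\exp_x^{-1}$ preserves the radial component of a vector and contracts the normal component. Hence
$$
\partial_{e_0}\partial_{e_1}\tfrac12d^2=-\big\langle e_0,(d\exp_x^{-1})_ye_1\big\rangle\ge\cos(\zeta_0+\zeta_1)\ge\tfrac12 .
$$
Rescale $T_0\times T_1$ to the unit square, and put $\lambda=|T_0||T_1|/2$. Integrate the mixed derivative over a square with opposite corners $(a,a')$ and $(a+t,a'+t)$. The potentials cancel, and $F\ge0$ at the other two corners. So
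$$
F(a,a')+F(a+t,a'+t)\ge\lambda t^2 .
$$
On each line parallel to the diagonal, this gives $F\ge\lambda(t-t_0)^2/2$, where $t_0$ minimizes $F$ on that line. Integrating along these lines, and returning to arc length,
$$
\iint_{T_0\times T_1}e^{-F/2\tau}\le C\sqrt{\tau|T_0||T_1|}\le C\sqrt{\tau\Delta R}. \tag{10}
$$

**Step 4: Summing over rays.** The volume density in polar coordinates is nondecreasing along each ray. Its supremum on $T_1$ is thus at most its average over the next $R$ units of the ray, and those lie in $B(x^*,2R)$. So the integral of this supremum over all directions is at most $\operatorname{vol}B(x^*,2R)/R$. In the same way, the segments $T_0$ contribute at most $\operatorname{vol}B(o,2\Delta)/\Delta$. With (10) and (G2),
$$
\iint_{B(o,\Delta)\times B(x^*,R)}e^{-F/2\tau}\,d\mathrm{vol}\,d\mathrm{vol}\le C\sqrt\tau\,(\Delta R)^{n-1/2}e^{CR}.
$$
Apply this with $R=\min\{k\sigma,D/4\}$ to each shell $\{(k-1)\sigma\le r\le R\}$. Use (4) for the density on each shell and for the mass of the tail $\{r>D/4\}$. We obtain
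$$
Z\le Cs^{-1/2}\sum_{k\ge1}k^ne^{Ck-(k-1)^2/2}+Ce^{-D^2/64}.
$$
Finally, $e^{-D^2/64}\le Ce^{-bD/2}\le Cs^{-1/2}$. This proves the second bound in (9). ∎

**Theorem 11 (The Pareto Frontier).** For a $\Lambda$-regular intervention, let $\mathcal I(E)=\sup\{I(\mathbb P):\mathcal E(\mathbb P)\le E\}$.

(i) The best constant in the uncertainty principle satisfies
$$
\Psi_b(s)-C\le\sup_{E\ge0}\{\mathcal I(E)-E\}\le\Psi_\kappa(s)+C .
$$

(ii) Suppose that $\mathcal M$ is hyperbolic space with $b=\kappa$, or that $s\theta_\kappa\le1$. Then, uniformly in $E\ge0$ and in $D,\Delta,\sigma,\varepsilon$,
$$
\mathcal I(E)=E+\Psi_\kappa(s)+O(1).
$$
In particular $I(\mathbb P^*)=\Psi_\kappa(s)+O(1)$. If also $s\ge1$, the mean conditional entropy of the Schrödinger bridge is $h_*+O(1)$.

*Proof.* The upper bounds are Theorem 8(i). By Propositions 7 and 10, for $\tau\le1$,
$$
2G_{2\tau}-G_\tau\ge2\Psi_b(\Delta\sigma/\tau)-\Psi_\kappa(\Delta\sigma/\tau)-C. \tag{11}
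$$

**Step 1: Couplings of low cost and high information.** Choose $\gamma_\tau$ with $S_\tau(\gamma_\tau)+I(\gamma_\tau)\le G_\tau+1$. Let $\tau\to0$ with everything else fixed. By Proposition 7,
$$
S_\varepsilon(\gamma_\tau)\le\frac\tau\varepsilon(G_\tau+1)\to0 .
$$
For small $\tau$, Lemma 4 therefore gives $I(\gamma_\tau)-\mathcal E(\gamma_\tau)\ge G_\varepsilon-C$. With Proposition 10, this proves (i).

We also have $\frac12S_\tau(\gamma_\tau)+I(\gamma_\tau)\ge G_{2\tau}$, so $I(\gamma_\tau)\ge2G_{2\tau}-G_\tau-1$. The right side of (11) grows like $\frac n2\log(1/\tau)$. By Lemma 4, $\mathcal E(\gamma_\tau)$ is finite and tends to infinity.

**Step 2: The cost of the bridge.** Lemma 4 gives $S_\varepsilon(\pi)+I(\pi)\le G_\varepsilon+C$. By definition, $\frac12S_\varepsilon(\pi)+I(\pi)\ge G_{2\varepsilon}$. Hence
$$
S_\varepsilon(\pi)\le S_*:=2(G_\varepsilon-G_{2\varepsilon})+C .
$$
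Since $G_\varepsilon\ge G_{2\varepsilon}$, we may take $S_*\ge1$.

**Step 3: Interpolation.** Given $E\ge0$, choose $\tau$ with $S_\varepsilon(\gamma_\tau)\le1$ and $\mathcal E(\gamma_\tau)>E$. On the segment of mixtures from $\pi$ to $\gamma_\tau$, the function $\mathcal E$ is finite, convex and lower semicontinuous, so it is continuous. Some mixture $\gamma$ therefore has $\mathcal E(\gamma)=E$. It has $S_\varepsilon(\gamma)\le S_*$, because $S_\varepsilon$ is affine. By Lemma 4 and (11),
$$
I(\gamma)\ge E+G_\varepsilon-S_*-C\ge E+2\Psi_b(s)-\Psi_\kappa(s)-C .
$$
Under either hypothesis of (ii), $0\le\Psi_\kappa(s)-\Psi_b(s)\le\frac{n-1}2\log2$. This gives the formula for $\mathcal I(E)$. The only sampler with zero excess is $\mathbb P^*$, so the last two claims follow from the case $E=0$, together with (3) and (4). ∎

## 9. Discussion and Implications

### 9.1 The Role of Global Geometry: Flat versus Hyperbolic Spaces

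For the Schrödinger bridge of a regular intervention on hyperbolic space, with $s\ge1$, Theorem 11 gives two regimes.

| Distance | Retained information, up to $O(1)$ |
|---|---|
| $D\le D_*$ | $\frac n2\log s-\frac{n-1}2\log\frac{\sinh\kappa D}{\kappa D}$ |
| $D\ge D_*$ | $\frac12\log s$ |

In flat space the retained information does not depend on $D$. Wu, Xie and Li suggest that negative curvature lets a model sustain larger interventions. For identity preservation its effect is the reverse. To retain more than the radial information, a minimum-energy sampler needs a noise level below order $\Delta\sigma\,\kappa D/\sinh\kappa D$, which is exponentially small in $D$.

### 9.2 Scope of the Results

Energy is measured against Brownian motion. A bridge built from a drifted reference process is covered as a sampler, with its own excess energy, but we do not prove a bound relative to a general drifted reference. The additive constants depend on the manifold, and we have not tracked their growth with dimension. In variable curvature and before the horizon, Theorem 11(i) leaves the gap between $\Psi_b$ and $\Psi_\kappa$.

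## 10. Conclusion and Future Work

In negative curvature, identity loss grows linearly with the intervention distance until the transverse information is exhausted. It can be bought back at one nat of energy per nat of information. On hyperbolic space this description is exact up to a constant.

Two natural next cases are confining reference drifts and symmetric spaces of higher rank. For the latter we conjecture that, in regular directions, the number of surviving coordinates equals the rank.

## Appendix A. Proof of Lemma 3: Uniform Control of the Jacobian

Fix $x$, and put $r=d(x,\cdot)$, $N=\nabla r$, $U=\nabla^2r$ and $f=\log\Theta(x,\cdot)$. All bounds below are uniform in $x$. We first show that $|\nabla f|+|\nabla^2f|\le C$.

**Step 1: Near the pole.** Under bounded geometry, the metric coefficients in normal coordinates have bounded derivatives of each order on $\{r\le2\}$ (Eichhorn, 1991). This bounds $\nabla f$ and $\nabla^2f$ there. It also bounds $\nabla^3r$ and $\nabla^4r$ on $\{r=1\}$.

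**Step 2: A damping principle.** On $\{r\ge1\}$ we have $\nabla_NN=0$ and $UN=0$, and Hessian comparison gives $\kappa\le U\le C$ on $N^\perp$. For a covariant tensor $T$ of positive rank, the Lie derivative along $N$ is
$$
\mathcal L_NT=\nabla_NT+\sum_iT(\dots,U\,\cdot,\dots),
$$
with $U$ inserted in the $i$-th slot.

Suppose that $T$ is bounded on $\{r=1\}$, and that $\mathcal L_NT$ and all contractions of $T$ with $N$ are bounded on $\{r\ge1\}$. We claim that $T$ is then bounded on $\{r\ge1\}$.

Let $T^\top$ be the projection of $T$ to $N^\perp$ in every slot. The difference $T-T^\top$ is bounded by hypothesis. The projection commutes with $\nabla_N$ and with $U$, so
$$
\tfrac12\partial_r|T^\top|^2\le-\kappa|T^\top|^2+C|T^\top| .
$$
This proves the claim.

**Step 3: Derivatives of the distance.** Write $\mathcal P_i$ for any universal polynomial contraction of $\nabla r,\dots,\nabla^ir$, the curvature tensor and its derivatives. Differentiate $|\nabla r|^2=1$ first $j-1$ times and then $j$ times, and commute derivatives with the Ricci identity. For $j=3,4$ this gives
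$$
\nabla^jr(\dots,N,\dots)=\mathcal P_{j-1},\qquad \mathcal L_N\nabla^jr=\mathcal P_{j-1}.
$$
Step 2 therefore bounds $\nabla^3r$, and then $\nabla^4r$, on $\{r\ge1\}$.

**Step 4: Derivatives of the Jacobian.** We have $df(N)=\chi$, where $\chi=\Delta_gr-(n-1)/r$. By Step 3, $\chi$ and its first two derivatives are bounded on $\{r\ge1\}$. Since $\mathcal L_Ndf=d\chi$, Step 2 bounds $df$. Differentiating again,
$$
\nabla^2f(N,\cdot)=d\chi-df\circ U,\qquad \mathcal L_N\nabla^2f=\nabla^2\chi+\nabla^3r*df+\mathrm{Rm}*N*df,
$$
where $*$ denotes contractions. Step 2 now bounds $\nabla^2f$.

**Step 5: The heat kernel.** It follows that the potential
$$
\Phi=\Theta^{1/2}\Delta_g\Theta^{-1/2}=\tfrac14|\nabla f|^2-\tfrac12\Delta_gf
$$
is bounded. We use the formula of Elworthy and Truman (1982); see also Li and Thompson (2018). On a complete manifold with pole $x$ and bounded $\Phi$, it states that
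$$
p_t(x,y)=(4\pi t)^{-n/2}e^{-d(x,y)^2/4t}\,\Theta(x,y)^{-1/2}\ \mathbb E\exp\int_0^t\Phi(\xi_u)\,du ,
$$
where $\xi$ is the semiclassical bridge from $y$ to $x$. The expectation lies in $[e^{-Ct},e^{Ct}]$, which proves the lemma. ∎
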